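\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\fG}{\mathfrak G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\DlR}{D_{\lambda,R}}
\newcommand{\KlR}{K_{\lambda,R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[Divide-and-conquer on networks of arbitrary growth]
{Global exponential convergence of divide-and-conquer algorithms for
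constrained convex optimization on networks of arbitrary growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Emirov, Song and Sun proved that their divide-and-conquer (DAC) algorithm
converges exponentially for strongly convex problems with linear equality
constraints, if the graph has polynomial growth, the constraint matrix is stable
on every subdomain, and the overlap is large. We extend the algorithm so that it
treats convex inequality constraints exactly, and we prove that it contracts from
every starting point under a stability condition imposed at the solution only.
This contains their theorem, with a strictly better rate. On a family of graphs
of bounded degree, we show that a large overlap guarantees convergence if and only
if the growth is subexponential; at growth rate $h>0$, the critical condition
number has order $1/h$. Finally, a proximal term restores exponential convergence
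on every graph, for every overlap not smaller than the interaction range.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns convex programs whose variables are attached to the vertices
of a large graph $\cG=(V,E)$. The task is to solve
\begin{subequations}\label{problem}
\begin{equation}
\min_{x\in\bR^V}\ F(x):=\sum_{i\in V}f_i(x)
\end{equation}
under the linear equations
\begin{equation}
(Ax-b)_k=0,\quad k\in W,
\end{equation}
and the convex inequalities
\begin{equation}
g_l(x)\le 0,\quad l\in U,
\end{equation}
\end{subequations}
where each summand and each constraint involves only variables near one vertex.
Our starting point is the divide-and-conquer (DAC) algorithm of Emirov, Song and
Sun \cite{ESS1,ESS2}. In that algorithm each fusion center solves \eqref{problem}
on an $R$-neighborhood of its own region, with the other variables frozen, and
keeps the answer on its region. The main theorem of \cite{ESS2} gives exponential
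convergence for large $R$, provided that $U=\emptyset$, that $\cG$ has polynomial
growth, and that every truncation of $A$ used by the algorithm has uniformly
independent rows. Inequalities are treated there by a logarithmic barrier. The
limit is then an approximate solution, and the overlap required by the convergence
theorem grows with the accuracy.

DAC is a relative of the restricted additive Schwarz method \cite{CS}, and its
analysis rests on the decay of the influence of distant data; see
\cite{RT,Brown,SZA,SAZ2}. Two further convergence theorems are close to ours.
Shin, Anitescu and Zavala \cite{SAZ1} treat convex quadratic programs with linear
inequalities by exchanging primal and dual variables. They require the linear
independence constraint qualification for every subproblem and every value of the
boundary data, and they leave the relaxation of this hypothesis open. Ni, Wang,
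Na, Shin and Anitescu \cite{Ni} treat nonconvex problems with equality
constraints, using a line search over the whole network. They assume polynomial
growth, and point out that the errors from exponentially many boundary vertices
may be uncontrollable. We keep the strong convexity of \cite{ESS2}, which these
two papers do not need, and improve the main theorem of \cite{ESS2} in three
directions:
\begin{enumerate}
\item \emph{Constraints}: A primal-dual form of DAC converges to the exact
solution of \eqref{problem}, with a contraction factor that is exponentially small
in $R$ and independent of the starting point. Stability is required only of the
full problem, only at its solution, and only for the constraints that are nearly
active there.

\item \emph{Growth}: For any family of graphs of bounded degree, a large overlap
guarantees convergence if and only if the family has subexponential growth. If the
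regions may be chosen, then planar graphs, and all other proper minor-closed
classes, need no bound on growth or degree.

\item \emph{Overlap}: With a proximal term in the local problems, DAC converges
exponentially on every graph as soon as $R$ reaches the interaction range.
Linearly dependent equality constraints are allowed.
\end{enumerate}
The sufficiency of subexponential growth is to be expected from the decay
estimates cited above. To our knowledge, its necessity is new, as are the
statements (1) and (3).

Section \ref{setting.sec} lists the assumptions. Section \ref{dac.sec} describes
the algorithms and states the three results; see Theorems \ref{main.thm},
\ref{growth.thm} and \ref{prox.thm}. Section \ref{examples.sec} compares the
hypotheses with the earlier ones on examples. The proofs are in Section
\ref{proofs.sec}.

\section{Problem setting}\label{setting.sec}

We follow the notation of \cite{ESS2} where possible. Norms without a subscript
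are Euclidean norms or the corresponding operator norms, and $\chi_D$ is the
restriction of a vector to the index set $D$.

\subsection{Graphs and their growth rate}

All graphs are finite, simple and connected. We write $\rho$ for the geodesic
distance, and $B(i,r)$ and $B(S,r)$ for the closed $r$-neighborhoods of a vertex
$i$ and of a set $S$. Every index of a vector or matrix below is \emph{located} at
a vertex, and distances between indices are distances between their locations. A
matrix has \emph{width} at most $r$ if its $(i,j)$ entry vanishes whenever
$\rho(i,j)>r$.

For a family $\fG$ of graphs with degrees at most $\Delta$, where $\Delta\ge2$,
let $\beta(r)\le\Delta^{r+1}$ be the largest cardinality of a ball of radius $r$
in a member of $\fG$. Since $\beta(r+r')\le\beta(r)\beta(r')$, the \emph{growth
rate}
\begin{equation}\label{h.def}
h:=\lim_{r\to\infty}\frac{\ln\beta(r)}{r}=\inf_{r\ge1}\frac{\ln\beta(r)}{r}
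\end{equation}
exists. The family has \emph{subexponential growth} if $h=0$. This includes the
polynomial growth assumed in \cite{ESS2}.

\subsection{Objective functions}

Fix an integer $m\ge1$. Our hypothesis on $F$ is that of
\cite[Assumptions 2.2 and 2.3]{ESS2}.

\begin{assumption}\label{F.ass}
Each $f_i$ is $C^1$ and depends only on the variables in $B(i,m)$. There are
constants $0<c_1\le L_1$ such that, for all $x,x'\in\bR^V$,
\[
\nabla F(x)-\nabla F(x')=J(x,x')(x-x')
\]
for a symmetric matrix $J(x,x')$ of width at most $2m$ with
$c_1I\preceq J(x,x')\preceq L_1I$.
\end{assumption}

\subsection{Fusion centers}

The governing regions $D_\lambda$, $\lambda\in\Lambda$, of the fusion centers form
a partition of $V$. For an integer $R\ge2m$, an \emph{extended $R$-neighborhood}
of $D_\lambda$ is any set $\DlR\supseteq B(D_\lambda,R)$, exactly as in
\cite{ESS2}. The center $\lambda$ will read data only from $B(\DlR,4m)$. We call
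\begin{equation}\label{M.def}
M:=\max_{j\in V}\#\{\lambda\in\Lambda:\ j\in B(\DlR,4m)\}
\end{equation}
the \emph{multiplicity} of the decomposition.

\subsection{Constraints}

Let $K$ be the disjoint union of the finite sets $W$ and $U$. Several constraints
may be located at the same vertex. Put $g_k(x)=(Ax-b)_k$ for $k\in W$, discard
constant constraints, and write
\[
g=(g_k)_{k\in K},\qquad \cL(x,y)=F(x)+\langle y,g(x)\rangle .
\]

\begin{assumption}\label{g.ass}
{\rm (i)} The matrix $A$ has width at most $2m$.

{\rm (ii)} Each $g_l$, $l\in U$, is convex and $C^2$, depends only on the
variables in $B(l,m)$, and satisfies $\|\nabla^2g_l\|\le\gamma_l$ everywhere,
where $\sum_{l:\rho(l,j)\le m}\gamma_l\le L_2$ for all $j\in V$.

{\rm (iii)} Problem \eqref{problem} has a minimizer $x^*$ with a Lagrange
multiplier $y^*$, and $P\ge0$ is a number such that $y_l^*\le P$ for all $l\in U$.
\end{assumption}

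Thus $\nabla_x\cL(x^*,y^*)=0$, and $y_l^*\ge0$ and $y_l^*g_l(x^*)=0$ for $l\in U$.
We set $Y_k=\bR$ for $k\in W$, $Y_l=[0,P]$ for $l\in U$, and
\[
Y=\prod_{k\in K}Y_k,\qquad Z=\bR^V\times Y,\qquad z^*=(x^*,y^*).
\]
For $z=(x,y)\in Z$, the block $z_i$ consists of $x_i$ and the multipliers located
at $i$. Let $G=\nabla g(x^*)$ be the Jacobian at the solution, and fix $a>0$ with
$a\ge\|G\|$.

Each center is assigned a set $\KlR\subseteq K$ such that
\begin{equation}\label{K.def}
\{k:\rho(k,D_\lambda)\le R-2m\}\subseteq\KlR\subseteq\{k:\rho(k,\DlR)\le2m\}.
\end{equation}
Two choices are of interest. The \emph{outer} choice, made in \cite{ESS2},
consists of all constraints that involve a variable in $\DlR$. The \emph{inner}
choice, in the spirit of \cite{Ni}, consists of those $k$ with
$B(k,2m)\subseteq\DlR$.

For $0<\eta\le\infty$, let $K_\eta=W\cup\{l\in U:g_l(x^*)>-\eta\}$ be the set of
nearly active constraints. Let $\cC$ be the cone of all $\nu\in\bR^K$ that are
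supported in $K_\eta$ and satisfy $\nu_l\ge0$ for every $l\in U$ with $y_l^*=0$.

\begin{assumption}\label{stable.ass}
There are $0<\eta\le\infty$ and $0<c_2\le a$ such that
$\|\chi_{\DlR}G^T\nu\|\ge c_2\|\nu\|$ for all $\lambda\in\Lambda$ and all
$\nu\in\cC$ supported in $\KlR$.
\end{assumption}

If there are no constraints, we take $a=c_2=1$. For $U=\emptyset$ and the outer
choice, Assumption \ref{stable.ass} is the local stability of
\cite[Assumption 2.6]{ESS2}. For the inner choice, $G^T\nu$ is supported in
$\DlR$. The assumption then follows, for all decompositions at once, from the
\emph{global stability} condition
\begin{equation}\label{global.eq}
\|G^T\nu\|\ge c_2\|\nu\|\quad\text{for all }\nu\in\cC .
\end{equation}
This is a quantitative form of the strict Mangasarian--Fromovitz condition, which
is equivalent to the uniqueness of $y^*$ \cite{Ky}. It does not require strict
complementarity.

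\section{Divide-and-conquer algorithms and exponential convergence}\label{dac.sec}

We first extend DAC to the full problem \eqref{problem} and bound its contraction
factor. We then determine the graphs on which a large overlap suffices, and
finally modify the algorithm to cover all other graphs.

\subsection{Problems with equality and inequality constraints}

Start from any $z^{(0)}=(x^{(0)},y^{(0)})\in Z$. At step $n$, the center $\lambda$
solves
\begin{equation}\label{local.eq}
\begin{aligned}
\min_{u\in\bR^V}\quad&F(u)+\sum_{k\notin\KlR}y_k^{(n)}g_k(u)
 +P\sum_{l\in U\cap\KlR}\max(g_l(u),0)\\
\text{s.t.}\quad&g_k(u)=0\ \ (k\in W\cap\KlR),\qquad u_j=x_j^{(n)}\ \ (j\notin\DlR).
\end{aligned}
\end{equation}
This combines the exchange of multipliers in \cite{SAZ1} with the classical exact
penalty \cite{HM}. Terms that involve no variable in $\DlR$ are constant, so the
problem is local. By Assumption \ref{stable.ass}, the equations $g_k(u)=0$ are
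linearly independent in the free variables. Hence \eqref{local.eq} is feasible
and, by strong convexity, has a unique minimizer $u$. Its optimality conditions
provide $v\in Y$, equal to $y^{(n)}$ outside $\KlR$, such that
\begin{equation}\label{localKKT.eq}
\chi_{\DlR}\nabla_x\cL(u,v)=0,\qquad
(v_k-s)g_k(u)\ge0\quad(k\in\KlR,\ s\in Y_k).
\end{equation}
With any such pair $w_\lambda^{(n)}=(u,v)$, the update is
\begin{equation}\label{update.eq}
z_i^{(n+1)}=\big(w_\lambda^{(n)}\big)_i,\qquad i\in D_\lambda,\ \lambda\in\Lambda .
\end{equation}

Define
\begin{equation}\label{kappa.def}
L=L_1+PL_2+\frac{Pa^2}{\eta},\qquad
\kappa=\frac{a}{c_2}\sqrt{\frac{L}{c_1}},\qquad
q=\Big(1+\frac1{20\kappa}\Big)^{-1/(2m)},
\end{equation}
and measure the error at the vertex $i$ by
\[
\varepsilon_i^{(n)}=\Big(|x_i^{(n)}-x_i^*|^2
+\frac{a^2}{L^2}\sum_{k\text{ located at }i}|y_k^{(n)}-y_k^*|^2\Big)^{1/2}.
\]
The following estimate holds on every graph; see Section \ref{main.pf} for the
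proof.

\begin{theorem}\label{main.thm}
Let Assumptions \ref{F.ass}, \ref{g.ass} and \ref{stable.ass} hold. For
$1\le p\le\infty$, put $p_*=\min(p,2)$ and
\begin{equation}\label{delta.def}
\delta_{R,p}=43\kappa^2\max_{i\in V}
\Big(\sum_{j:\,\rho(i,j)>R-2m}q^{p_*\rho(i,j)}\Big)^{1/p_*}.
\end{equation}
Then, for every $z^{(0)}\in Z$, the iteration \eqref{local.eq}--\eqref{update.eq}
satisfies
\begin{equation}\label{main.eq}
\|x^{(n)}-x^*\|_p\le\|\varepsilon^{(n)}\|_p
\le(\delta_{R,p})^n\|\varepsilon^{(0)}\|_p,\qquad n\ge0.
\end{equation}
For $p=2$, the same holds with $43\kappa^2\sqrt M\,q^{R-2m}$ in place of
$\delta_{R,2}$.
\end{theorem}

To compare with \cite[Theorem 3.1]{ESS2}, take $U=\emptyset$, $a=\|A\|$ and the
outer choice. Then $x^{(n)}$ is the sequence of \cite{ESS2}. It does not depend on
$y^{(0)}$, so we may put $y^{(0)}=y^*$ and obtain
\[
\|x^{(n)}-x^*\|_p\le(\delta_{R,p})^n\|x^{(0)}-x^*\|_p .
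\]
Under polynomial growth of degree $d$ we have $\delta_{R,p}=O(R^dq^R)$. The factor
in \cite{ESS2} is a multiple of $(R+2)^dq_0^R$, where
\[
q_0=\Big(\frac{\kappa_0^2-1}{\kappa_0^2+1}\Big)^{1/(4m)},\qquad
\kappa_0=\Big(1+\frac a{c_1}\Big)^2(L_1+a)\max\Big(\frac1{c_1},\frac{L_1}{c_2^2}\Big).
\]
With $s=a/c_1$ we have $\kappa_0\ge(1+s)^3s^{-2}\kappa^2\ge27\kappa^2/4$, and so
\[
q_0^{-2m}\le1+\frac1{44\kappa^4}<1+\frac1{20\kappa}=q^{-2m}.
\]
Thus $q<q_0$ for all values of the constants. In this case
$\kappa=(a/c_2)\sqrt{L_1/c_1}$ is the quantity that governs the number of matrix
multiplications in optimal first-order methods \cite{SCKR}.

\begin{corollary}\label{main.cor}
Let the assumptions of Theorem \ref{main.thm} hold.

{\rm (i)} Let $\cG$ belong to a family of growth rate $h$. If $h=0$, then
$\delta_{R,p}$ tends to zero exponentially in $R$ for every $p$, with a bound that
depends only on $\kappa$, $m$ and the family. If $h>0$, the same is true for
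$p\ge2$ provided that $\kappa\le1/(21mh)$.

{\rm (ii)} Let $\cG$ belong to a proper minor-closed class. There are governing
regions, of diameter bounded in terms of $R$, $m$ and the class, for which the
iteration with $\DlR=B(D_\lambda,R)$ satisfies \eqref{main.eq} in $\ell^2$ with
the factor $75\kappa^2q^{R-2m}$. Here Assumption \ref{stable.ass} refers to this
decomposition; with the inner choice, \eqref{global.eq} suffices.
\end{corollary}

\subsection{Necessity of subexponential growth}

The restriction on $\kappa$ in Corollary \ref{main.cor}(i) cannot be removed for
any family with $h>0$, even in the absence of constraints. In that case our
iteration is the one of \cite{ESS1,ESS2}. The next theorem is proved in Section
\ref{growth.pf}.

\begin{theorem}\label{growth.thm}
Let $\fG$ be a family of graphs with degrees at most $\Delta$ and growth rate
$h>0$. There is an integer $C=C(h,\Delta)$ such that for every $R\ge2$ one can
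find
\begin{itemize}
\item a graph $\cG\in\fG$,
\item a quadratic form $F$ that satisfies Assumption \ref{F.ass} with $m=1$,
$c_1=h^2/64$ and $L_1=4\Delta$, so that $\kappa=16\sqrt\Delta/h$, and
\item extended neighborhoods $B(i,R)\subseteq D_{i,R}\subseteq B(i,CR)$ of the
regions $D_i=\{i\}$, $i\in V$,
\end{itemize}
for which the linear map $x^{(n)}\mapsto x^{(n+1)}$ of the unconstrained DAC
iteration has a real eigenvalue $\Theta\ge2^R$.
\end{theorem}

Together with Corollary \ref{main.cor}, this shows that the following are
equivalent for a family $\fG$ of bounded degree and any $m\ge1$:
\begin{itemize}
\item[(a)] $\fG$ has subexponential growth.
\item[(b)] For every $\kappa$ there is an $R$ such that DAC converges for all
graphs in $\fG$, all starting points, and all problems and extended
$R$-neighborhoods that satisfy Assumptions \ref{F.ass}--\ref{stable.ass} with
condition number at most $\kappa$.
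\end{itemize}
For $h>0$, the critical value of $\kappa$ in (b) has order $1/h$, up to factors
that depend only on $m$ and $\Delta$. Damping does not help, since
$1-s+s\Theta>1$ for every relaxation parameter $s>0$.

\begin{remark}
Divergence also occurs on graphs of bounded degree with the standard choice
$\DlR=B(D_\lambda,R)$, if the regions need not be connected. In the example of
Theorem \ref{growth.thm}, attach to each vertex $v$ a complete
$\Delta^{C+1}$-ary tree of height $R$, and add $c_1x_j^2/2$ to $F$ for each new
vertex $j$. The tree at $v$ has at least $\#B(v,CR)$ leaves. Give one leaf to each
region $D_i$ with $v\in D_{i,R}$, and give the rest of the tree to $D_v$. The
$R$-neighborhood of the enlarged $D_i$ meets $V$ exactly in $D_{i,R}$, so the
iteration on $V$ is unchanged.
\end{remark}

\subsection{Arbitrary graphs and small overlap}

Let $\cT(x,y)=(\nabla_x\cL(x,y),-g(x))$. Let $\Pi_j$ be the projection onto the
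factor of $Z$ located at $j$, and fix $t>0$. The \emph{proximal DAC algorithm}
keeps the update \eqref{update.eq}, but defines $w=w_\lambda^{(n)}$ by
\begin{equation}\label{prox.eq}
w_j=\Pi_j\big(z_j^{(n)}-t\,\cT_j(w)\big)\ \ (j\in\DlR),\qquad
w_j=z_j^{(n)}\ \ (j\notin\DlR).
\end{equation}
Equivalently, $w$ is the unique saddle point, in the variables located in $\DlR$,
of
\[
\cL(u,v)+\frac1{2t}\|u-x^{(n)}\|^2-\frac1{2t}\|v-y^{(n)}\|^2,\qquad(u,v)\in Z .
\]
This localizes one step of the proximal method of multipliers \cite{Ro}. The idea
of replacing an implicit step by one round of overlapping local solves is known
for parabolic equations \cite{BLR}.

Let $\cN_Z$ be the normal cone of $Z$, and put
$Z^*=\{z\in Z:0\in\cT(z)+\cN_Z(z)\}$. In place of Assumption \ref{stable.ass} we
need only the error bound
\begin{equation}\label{EB.eq}
\dist(z,Z^*)\le\mu\|\omega\|\quad\text{for all }z\in Z\text{ and }
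\omega\in\cT(z)+\cN_Z(z).
\end{equation}
Bounds of this type are the usual source of linear rates for proximal methods
\cite{Lu}, including decentralized ones without overlap \cite{GZ}. The proof of
the next theorem is in Section \ref{prox.pf}.

\begin{theorem}\label{prox.thm}
Let Assumptions \ref{F.ass} and \ref{g.ass} and the bound \eqref{EB.eq} hold, and
suppose that $\|\nabla g(x)\|\le a$ for all $x$. Put $\Gamma=L_1+PL_2+a$. If
$0<t\le\mu$ and
\begin{equation}\label{step.eq}
\sqrt M\,(1+2t\Gamma)\Big(\frac{2t\Gamma}{1+2t\Gamma}\Big)^{(R+1)/(2m)}
\le\frac t{4\mu},
\end{equation}
then, for every $z^{(0)}\in Z$, the proximal DAC algorithm satisfies
\[
\|x^{(n)}-x^*\|\le\dist(z^{(n)},Z^*)
\le\Big(1-\frac{t^2}{10\mu^2}\Big)^n\dist(z^{(0)},Z^*),\qquad n\ge0.
\]
Moreover, \eqref{EB.eq} follows from \eqref{global.eq}, with $\mu$ depending only
on $a,c_1,c_2$ and $L$. The same is true if $U=\emptyset$ and every nonzero
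singular value of $A$ is at least $c_2$.
\end{theorem}

Since $R\ge2m$, the left side of \eqref{step.eq} is $o(t)$ as $t\to0$. Admissible
step sizes therefore exist for every graph and every $R\ge2m$. If the degrees are
at most $\Delta$ and $\DlR=B(D_\lambda,R)$, then $M\le\Delta^{R+4m+1}$, and the
rate is independent of the order of the graph. A larger overlap permits longer
steps: \eqref{step.eq} holds whenever $t\le\mu$ and
\[
1\le2t\Gamma\le\frac{R}{4m\ln(16\mu\Gamma\sqrt M)},
\]
because $1+s\le2s$ and $\ln(1+1/s)\ge1/(2s)$ for $s\ge1$. In contrast to Theorem
\ref{main.thm}, the contraction factor stated here does not tend to zero as
$R\to\infty$.

\section{Examples}\label{examples.sec}

We give three analytic examples. In each of them $F$ is any function that
satisfies Assumption \ref{F.ass}, and we make the inner choice of $\KlR$.

\subsection{Laplacian constraints}
Let $L_\cG$ be the combinatorial Laplacian and let $A=\chi_W(I+5L_\cG)$ for some
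$W\subseteq V$; a matrix of this form is used in \cite[Section 4.3]{ESS2}. Then
$AA^T\succeq I$, so \eqref{global.eq} holds with $c_2=1$ for every graph and every
$W$. The local stability of \cite{ESS2} fails as soon as two vertices of
$W\setminus\DlR$ have the same single neighbor in $\DlR$, because the two
truncated rows coincide. The local problem of \cite{ESS2} is then infeasible for
generic $x^{(n)}$.

\subsection{Sign constraints}
For the constraints $x\ge0$ we have $G=-I$, $a=c_2=1$, $L_2=0$ and $\eta=\infty$.
Hence $\kappa=\sqrt{L_1/c_1}$, whatever the value of $P$, and the bound on the
rate is the same as without constraints. For comparison, let $x_t$ be the
minimizer with the barrier $-t^{-1}\sum_i\ln x_i$. The Hessian of the barrier at
$x_t$ has diagonal entries $t\,y_{t,i}^2$, where $y_{t,i}=1/(t x_{t,i})\to y_i^*$.
Unless $y^*=0$, the condition number in \cite[Theorem 3.3]{ESS2} therefore tends
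to infinity with $t$.

\subsection{Bounds on differences}
On a square grid, impose $x_i-x_j\le1$ for all ordered pairs of adjacent vertices.
Suppose that for some $0<\eta\le1$ the edges with $|x_i^*-x_j^*|>1-\eta$ are
pairwise disjoint. The nearly active gradients are then orthogonal, so
\eqref{global.eq} holds with $c_2=\sqrt2$, and we may take $a=4$. At other
feasible points, four constraints around a square are active and have dependent
gradients. Theorem \ref{main.thm} applies from every starting point regardless of
this degeneracy.

\section{Proofs}\label{proofs.sec}

We prove the three theorems in the order in which they were stated.

\subsection{Proof of Theorem \ref{main.thm}}\label{main.pf}

We use conjugation by exponential weights, an idea of Combes and Thomas
\cite{CT}. Given $\theta>0$ and a nonempty set $S\subseteq V$, put
\begin{equation}\label{weight.def}
\phi_j=(1+\theta)^{-\rho(j,S)/(2m)},
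\end{equation}
and let $\Phi$ be the operator that multiplies each entry located at $j$ by
$\phi_j$.

\begin{lemma}\label{weight.lem}
If a matrix $H$ has width at most $2m$, then
\[
\|\Phi^{\pm1}H\Phi^{\mp1}-H\|\le\theta\|H\|,\qquad
\big\|\tfrac12(\Phi H\Phi^{-1}+\Phi^{-1}H\Phi)-H\big\|\le\tfrac12\theta^2\|H\|.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be multiplication by $\rho(\cdot,S)$, and put
$\ad H=\Omega H-H\Omega$. The function
$s\mapsto e^{\mathrm is\Omega}He^{-\mathrm is\Omega}$ is a trigonometric
polynomial of degree at most $2m$, and its values have norm $\|H\|$. Bernstein's
inequality, applied to its pairings with unit vectors, gives
$\|\ad H\|\le2m\|H\|$. Since $\ad$ does not increase the width,
$\|\ad^nH\|\le(2m)^n\|H\|$. With $c=\ln(1+\theta)$ we have
\[
\Phi^{\pm1}H\Phi^{\mp1}=\sum_{n\ge0}\frac1{n!}\Big(\frac{\mp c}{2m}\Big)^n\ad^nH .
\]
The claims follow from $e^c-1=\theta$ and $\cosh c-1\le\theta^2/2$.
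\end{proof}

For a point $(u,v)\in Z$, write $e=u-x^*$, $\nu=v-y^*$, $J=J(u,x^*)$ and
\[
s_k=-g_k(x^*),\quad d_k=\nabla g_k(u)-\nabla g_k(x^*),\quad
\alpha_k=g_k(u)-g_k(x^*)-(Ge)_k .
\]
These three quantities vanish for $k\in W$. For $l\in U$ we have
$s_l,\alpha_l\ge0$, and $d_l$ is supported in $B_l:=B(l,m)$. Subtracting
$\nabla_x\cL(x^*,y^*)=0$ gives
\begin{equation}\label{grad.eq}
\nabla_x\cL(u,v)=\pi+G^T\nu,\qquad\text{where }\ \pi:=Je+\sum_{l\in U}v_ld_l .
\end{equation}
Since $y_k^*s_k=0$ and $y_k^*\alpha_k\ge0$, we also have
\begin{equation}\label{compl.eq}
\nu_k(Ge)_k\ge\nu_kg_k(u)+v_ks_k-v_k\alpha_k,\qquad k\in K.
\end{equation}
Finally, a convex function $f$ with $\gamma$-Lipschitz gradient satisfies
$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\|\nabla f(x)-\nabla f(x')\|^2/(2\gamma)$
\cite[Theorem 2.1.5]{Ne}. For $f=g_l$, $x=u$ and $x'=x^*$ this reads
\begin{equation}\label{coco.eq}
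\langle d_l,e\rangle\ge\alpha_l+\frac{\|d_l\|^2}{2\gamma_l},\qquad l\in U.
\end{equation}
If $\gamma_l=0$, then $d_l=0$, and such quotients are understood to be zero.

The next lemma bounds the error of a local solution by the error of the frozen
data. It compares the local solution directly with $z^*$, and so it never refers
to the active set of the local problem.

\begin{lemma}\label{decay.lem}
Let Assumptions \ref{F.ass}--\ref{stable.ass} hold, and take $\theta=1/(20\kappa)$
and any $S$ in \eqref{weight.def}. Let $(u,v)\in Z$ satisfy \eqref{localKKT.eq}.
Denote by $\bar e$ the part of $e$ outside $\DlR$, and by $\bar\nu$ the part of
$\nu$ outside $\KlR$. Then
\[
\|\Phi e\|+\frac aL\|\Phi\nu\|\le43\kappa^2\cB,\qquad\text{where }\
\cB^2:=\|\Phi\bar e\|^2+\frac{a^2}{L^2}\|\Phi\bar\nu\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\sigma=a/c_2\ge1$ and $\tau=\sqrt{L/c_1}\ge1$, so that $\kappa=\sigma\tau$
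and $\theta\le1/20$. Define nonnegative numbers $\cE_1,\cE_2,\cE_3$ and $X$ by
\[
\cE_1^2=\langle J\Phi e,\Phi e\rangle,\qquad
\cE_2^2=\sum_{l\in U}\frac{v_l\phi_l^2\|d_l\|^2}{4\gamma_l},\qquad
\cE_3^2=\sum_{l\in U\cap\KlR}\phi_l^2v_ls_l,
\]
and $LX^2=\cE_1^2+\cE_2^2+\cE_3^2$. Then
\begin{equation}\label{e.bound}
\|\Phi e\|\le\tau X .
\end{equation}
Since $0\le v_l\le P$, Assumption \ref{g.ass}(ii) gives
\begin{equation}\label{overlap.eq}
\sum_{l\in U}v_l\gamma_l\|\chi_{B_l}\xi\|^2\le PL_2\|\xi\|^2,\qquad\xi\in\bR^V .
\end{equation}

\emph{Step 1: the multipliers.}
Write $\nu=\nu'+\nu''+\bar\nu$, where $\nu'$ is supported in $\KlR\cap K_\eta$ and
$\nu''$ in $\KlR\setminus K_\eta$. For $l\notin K_\eta$ we have $s_l\ge\eta$ and
$y_l^*=0$, so that $\nu_l^2=v_l^2\le(P/\eta)v_ls_l$. Hence
\[
\|\Phi\nu''\|\le\sqrt{P/\eta}\;\cE_3 .
\]
By Lemma \ref{weight.lem} and \eqref{e.bound},
\[
\|\Phi Je\|\le\|J\Phi e\|+\theta L_1\|\Phi e\|\le\sqrt{L_1}\,\cE_1+0.05LX .
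\]
On $B_l$ we have $\phi_j\le\sqrt{1+\theta}\,\phi_l$. For a unit vector $\xi$, the
Cauchy--Schwarz inequality and \eqref{overlap.eq} therefore give
\[
\Big\langle\Phi\sum_{l\in U}v_ld_l,\xi\Big\rangle
\le\sqrt{1+\theta}\sum_{l\in U}v_l\phi_l\|d_l\|\,\|\chi_{B_l}\xi\|
\le2.05\sqrt{PL_2}\;\cE_2 .
\]
By the definition of $L$ we have
$\sqrt{L_1}\,\cE_1+\sqrt{PL_2}\,\cE_2+a\sqrt{P/\eta}\,\cE_3\le LX$. Thus
\begin{equation}\label{pi.bound}
\|\Phi\pi\|+2a\|\Phi\nu''\|\le2.1LX .
\end{equation}
On $\DlR$ we have $G^T\nu=-\pi$, by \eqref{localKKT.eq} and \eqref{grad.eq}. Lemma
\ref{weight.lem} then gives
$\|\chi_{\DlR}G^T\Phi\nu\|\le\|\Phi\pi\|+\theta a\|\Phi\nu\|$. Positive weights
preserve signs, so $\Phi\nu'\in\cC$, and Assumption \ref{stable.ass} yields
\[
c_2\|\Phi\nu'\|\le\|\Phi\pi\|+\theta a\|\Phi\nu\|+a\|\Phi\nu''\|+a\|\Phi\bar\nu\| .
\]
Add $c_2\|\Phi\nu''\|+c_2\|\Phi\bar\nu\|$ to both sides, and use $c_2\le a$,
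$\theta a\le c_2/20$ and \eqref{pi.bound}. This gives
$0.95c_2\|\Phi\nu\|\le2.1LX+2L\cB$, and hence
\begin{equation}\label{nu.bound}
\frac aL\|\Phi\nu\|\le3\sigma(X+\cB).
\end{equation}

\emph{Step 2: the energy.}
We pair \eqref{grad.eq} with $\Phi^2e$ and bound its three terms from below.
Since $J$ is symmetric, the second estimate of Lemma \ref{weight.lem} gives
\begin{equation}\label{term1}
\langle Je,\Phi^2e\rangle=\langle\Phi J\Phi^{-1}\Phi e,\Phi e\rangle
\ge\cE_1^2-\theta^2L_1\|\Phi e\|^2 .
\end{equation}
For $j\in B_l$ we have $|\phi_j^2-\phi_l^2|\le\theta\phi_j\phi_l$. With
\eqref{coco.eq} this gives
\begin{align*}
\langle d_l,\Phi^2e\rangle
&\ge\phi_l^2\alpha_l+\frac{\phi_l^2\|d_l\|^2}{2\gamma_l}
 -\theta\phi_l\|d_l\|\,\|\chi_{B_l}\Phi e\|\\
&\ge\phi_l^2\alpha_l+\frac{\phi_l^2\|d_l\|^2}{4\gamma_l}
 -\theta^2\gamma_l\|\chi_{B_l}\Phi e\|^2 .
\end{align*}
Therefore, by \eqref{overlap.eq},
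\begin{equation}\label{term2}
\sum_{l\in U}v_l\langle d_l,\Phi^2e\rangle
\ge\sum_{l\in U}\phi_l^2v_l\alpha_l+\cE_2^2-\theta^2PL_2\|\Phi e\|^2 .
\end{equation}
Next, $\|\Phi^{-1}G\Phi-\Phi G\Phi^{-1}\|\le2\theta a$, so
\[
\langle G^T\nu,\Phi^2e\rangle=\langle\Phi\nu,\Phi^{-1}G\Phi\,\Phi e\rangle
\ge\sum_{k\in K}\phi_k^2\nu_k(Ge)_k-2\theta a\|\Phi\nu\|\,\|\Phi e\| .
\]
For $k\in\KlR$, the choice $s=y_k^*$ in \eqref{localKKT.eq} gives
$\nu_kg_k(u)\ge0$, and we apply \eqref{compl.eq}. For the other $k$ we use the
Cauchy--Schwarz inequality and $\|\Phi Ge\|\le1.05a\|\Phi e\|$. We obtain
\begin{equation}\label{term3}
\langle G^T\nu,\Phi^2e\rangle\ge\cE_3^2-\sum_{l\in U}\phi_l^2v_l\alpha_l
-\big(1.05L\cB+2\theta a\|\Phi\nu\|\big)\|\Phi e\| .
\end{equation}
On the other hand, $\pi+G^T\nu$ vanishes on $\DlR$, so
\begin{equation}\label{term4}
\langle\pi+G^T\nu,\Phi^2e\rangle=\langle\Phi(\pi+G^T\nu),\Phi\bar e\rangle
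\le\big(\|\Phi\pi\|+1.05a\|\Phi\nu\|\big)\cB .
\end{equation}

\emph{Step 3: conclusion.}
Add \eqref{term1}--\eqref{term3}, compare with \eqref{term4}, and divide by $L$.
Inserting \eqref{e.bound}, \eqref{pi.bound} and \eqref{nu.bound}, we get
\begin{align*}
X^2&\le\theta^2\tau^2X^2+\big(1.05\cB+6\theta\sigma(X+\cB)\big)\tau X
+\big(2.1X+3.15\sigma(X+\cB)\big)\cB\\
&\le0.3025X^2+6.6\kappa X\cB+3.15\kappa^2\cB^2 .
\end{align*}
The polynomial $0.6975s^2-6.6s-3.15$ is positive for $s\ge10$, so
$X\le10\kappa\cB$. By \eqref{e.bound} and \eqref{nu.bound}, the quantity to be
estimated is at most $4\kappa X+3\kappa\cB\le43\kappa^2\cB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main.thm}]
All iterates lie in the product set $Z$. Let $i\in D_\lambda$, and apply Lemma
\ref{decay.lem} to $w_\lambda^{(n)}$ with $S=\{i\}$, so that
$\phi_j=q^{\rho(i,j)}$. The frozen entries are entries of $z^{(n)}$, and by
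\eqref{K.def} they are located at distance more than $R-2m$ from $D_\lambda$.
Hence
\begin{equation}\label{point.eq}
\varepsilon_i^{(n+1)}\le43\kappa^2\Big(\sum_{j:\,\rho(i,j)>R-2m}
q^{2\rho(i,j)}\big(\varepsilon_j^{(n)}\big)^2\Big)^{1/2}.
\end{equation}
If $p\le2$, we bound the $\ell^2$ norm on the right by the $\ell^p$ norm, take
$p$-th powers and sum over $i$. If $p\ge2$, we square \eqref{point.eq} and use
Schur's test: a symmetric nonnegative matrix has norm on $\ell^{p/2}$ at most its
largest row sum. In both cases
$\|\varepsilon^{(n+1)}\|_p\le\delta_{R,p}\|\varepsilon^{(n)}\|_p$, which proves
\eqref{main.eq}.

For the last assertion, note that \eqref{localKKT.eq} involves only entries
located in $B(\DlR,4m)$. We may thus replace all other entries of
$w_\lambda^{(n)}$ by those of $z^*$. Lemma \ref{decay.lem} with $S=D_\lambda$ then
gives
\[
\sum_{i\in D_\lambda}\big(\varepsilon_i^{(n+1)}\big)^2
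\le\big(43\kappa^2q^{R-2m}\big)^2\sum_{j\in B(\DlR,4m)}\big(\varepsilon_j^{(n)}\big)^2 .
\]
Summing over $\lambda$ and using \eqref{M.def} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{main.cor}]
(i) The sum in \eqref{delta.def} is at most $\sum_{r>R-2m}\beta(r)q^{p_*r}$, which
decays exponentially in $R$ if $e^hq^{p_*}<1$. This always holds for $h=0$. For
$p_*=2$ it holds when $mh\le1/(21\kappa)$, since
$\ln(1+1/(20\kappa))>1/(21\kappa)$.

(ii) By \cite[Theorem 1.1]{Bonamy}, a proper minor-closed class has asymptotic
dimension at most $2$. This means that there is a function $f$ with the following
property. For every graph in the class and every $r>0$, the vertex set is covered
by three families of sets of diameter at most $f(r)$, and distinct sets in the
same family are at distance more than $r$. Take $r=2R+8m$, and shrink these sets
to a partition $\{D_\lambda\}$. Every vertex is within distance $R+4m$ of at most
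one region from each family. Thus $M\le3$, and $43\sqrt3<75$.
\end{proof}

\subsection{Proof of Theorem \ref{growth.thm}}\label{growth.pf}

We place two systems of interactions on a tree in $\cG$ with $n$ leaves. The first
copies the error at the root to every leaf. The second carries the errors at the
leaves back to the root, with a gain of $\sqrt n$. The following lemma makes room
for both systems when $m=1$.

\begin{lemma}\label{parity.lem}
A rooted tree with $n_0$ leaves contains a union of at least $\sqrt{n_0}$
root-to-leaf paths in which all vertices with two or more children have depths of
the same parity.
\end{lemma}

\begin{proof}
Let $N_0(v)$ be the largest number of paths from $v$ down to leaves whose union
branches only at even depths, and define $N_1(v)$ likewise for odd depths. Both
numbers equal $1$ at a leaf. At any other vertex, one of them is the sum of its
values at the children $c$, and the other is the maximum. Hence
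$N_0(v)N_1(v)\ge\sum_cN_0(c)N_1(c)$. By induction, the product at the root is at
least $n_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{growth.thm}]
Since $h>0$, we have $\Delta\ge3$. Also $h\le\ln\Delta\le\sqrt\Delta$.

\emph{Step 1: the tree.}
Let $t$ be an integer, to be fixed at the end, such that
\[
n_0:=\frac{e^{ht}}{(t+1)\Delta^{3R+8}}>1 .
\]
By \eqref{h.def}, some ball of radius $t$ in some $\cG\in\fG$ has at least
$e^{ht}$ vertices. Let $o$ be its center. Some sphere about $o$, of radius
$r\le t$, has at least $e^{ht}/(t+1)$ vertices, and this forces $r>3R+8$.
Decreasing $r$ by one if necessary, at the cost of a factor $\Delta$, we may
assume that $r=2b-1$ is odd.

Fix a breadth-first search tree rooted at $o$. At least a fraction $\Delta^{-R-2}$
of the sphere has a common ancestor at depth $R+2$. Among these vertices choose a
maximal subset whose mutual distances in $\cG$ exceed $2R+4$. This keeps at least
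a fraction $\Delta^{-2R-5}$, so at least $n_0$ vertices remain. Apply Lemma
\ref{parity.lem} to the union of their paths to $o$. We obtain a tree $T$ that
branches at depths of only one parity and has $n\ge\sqrt{n_0}$ leaves, all at
depth $r$. Let $n_v$ be the number of leaves of the subtree rooted at $v$. Then:
\begin{itemize}
\item[(T1)] $T$ has exactly one vertex at each depth up to $R+2$;
\item[(T2)] $n_v=1$ if $v$ has depth at least $r-R-2$;
\item[(T3)] for a leaf $i$, the set $B(i,R)\cap T$ consists of $i$ and its
ancestors of depth at least $r-R$.
\end{itemize}
To see (T3), note that a vertex of $B(i,R)\cap T$ has depth at least $r-R$. Any
leaf below it is thus within distance $2R$ of $i$, and so equals $i$.

Split the vertices of $T$, other than the root and the leaves, into two sets $V_1$
and $V_2$ by the parity of their depth, so that all branching vertices lie in
$V_2$. For $s=1,2$, let $T_s$ be the rooted tree on $o$, $V_s$ and the leaves, in
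which the parent of a vertex is its nearest proper ancestor in $\{o\}\cup V_s$. In
both trees all leaves are at level $b$. Write $C_s(v)$ for the set of children of
$v$ in $T_s$.

\emph{Step 2: the objective function.}
With $\epsilon=h/8$, define $F$ by
\begin{equation}\label{F.def}
\begin{split}
2F(x)=\epsilon^2\|x\|^2&+\sum_{v\in\{o\}\cup V_1}\Big(x_v-\sum_{c\in C_1(v)}x_c\Big)^2\\
&+\sum_{v\in\{o\}\cup V_2}\ \sum_{c\in C_2(v)}\Big(\sqrt{\frac{n_c}{n_v}}\,x_v-x_c\Big)^2 .
\end{split}
\end{equation}
A vertex $v\in\{o\}\cup V_1$ has only one child in $T$, and its term involves only
variables within distance $1$ of that child. A term of the second sum involves two
vertices at distance at most $2$. So every term is supported in a ball of radius
$1$. Since $\#C_1(v)\le\Delta-1$, the first sum is at most
$(1+\sqrt{\Delta-1})^2\|x\|^2\le2\Delta\|x\|^2$. Since
$\sum_{c\in C_2(v)}n_c=n_v$, the second sum is at most $4\|x\|^2$. As
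$\epsilon^2+2\Delta+4\le4\Delta$, Assumption \ref{F.ass} holds with the stated
constants.

\emph{Step 3: one iteration.}
For the root, for each leaf $i$, and for every other vertex $j\in V$, set
\begin{gather*}
D_{o,R}=B(o,R)\cup V_2,\qquad
D_{i,R}=B(i,R)\cup\{\text{ancestors of $i$ in }V_1\},\\
D_{j,R}=B(j,2r).
\end{gather*}
Suppose that the current iterate equals $\xi_1$ at $o$, equals $\xi_2$ at every
leaf, and vanishes elsewhere. The new value at any other vertex $j$ is again $0$.
Indeed, if $j\in T$, then $D_{j,R}$ contains $T$; and if $j\notin T$, then $x_j$
occurs only in the term $\epsilon^2x_j^2$.

Define $\vartheta\in(0,\epsilon]$ by $2\sinh(\vartheta/2)=\epsilon$. For $k\ge1$,
the function
\[
\psi_k(\ell)=\frac{\sinh((k+\ell)\vartheta)}{\sinh((k+b)\vartheta)}
\]
satisfies $\psi_k(-k)=0$, $\psi_k(b)=1$ and
\begin{equation}\label{rec.eq}
(2+\epsilon^2)\psi_k(\ell)=\psi_k(\ell-1)+\psi_k(\ell+1).
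\end{equation}

Consider the local problem of a leaf $i$. Form a chain that runs from $o$ down to
$i$ in $T_1$, and then climbs $k$ steps in $T_2$ to the first vertex outside
$B(i,R)$. The number $k\ge1$ is the same for all leaves. The last vertex of the
chain has depth at least $r-R-2>0$, so its value is $0$. By (T3), the free
variables in $T$ are exactly the interior vertices of the chain. In the terms of
the first sum in \eqref{F.def} that contain a free variable, the variables off the
chain are frozen; by (T2) they belong to $V_1$, so they vanish. In the relevant
terms of the second sum, $n_c=n_v=1$ by (T2). Up to a constant, the part of $2F$
carried by $T$ is therefore the sum of the squared differences along the chain
plus $\epsilon^2$ times the sum of the squares. Label the chain
$b,b-1,\dots,-k$, so that $i$ has label $0$. By \eqref{rec.eq}, the minimizer is
$\xi_1\psi_k$. The new value at $i$ is $\psi_k(0)\xi_1$.

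Now consider the local problem of the root. Let $\ell(v)\in\{0,\dots,b\}$ be the
level of $v$ in $T_2$. By (T1), the tree $T_1$ starts with an unbranched chain
from $o$ to its first vertex outside $B(o,R)$. Assign the levels
$-1,\dots,-k'$ to the vertices of this chain after $o$; all of them have $n_v=n$.
The free variables in $T$ are those with $-k'<\ell(v)<b$. The frozen value is $0$
at level $-k'$ and $\xi_2$ at level $b$. Substitute $x_v=\sqrt{n_v}\,\zeta_v$.
Then an edge of $T_2$ from $v$ to a child $c$ contributes
$n_c(\zeta_v-\zeta_c)^2$ to $2F$. An edge of the chain contributes $n$ times the
squared difference, and a vertex $v$ contributes $\epsilon^2n_v\zeta_v^2$. At each
free vertex $v$, the edges to level $\ell(v)-1$ have total weight $n_v$, and so do
the edges to level $\ell(v)+1$. By \eqref{rec.eq}, the minimizer is
$\zeta_v=\xi_2\psi_{k'}(\ell(v))$. The new value at $o$ is
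$\sqrt n\,\psi_{k'}(0)\xi_2$.

\emph{Step 4: the eigenvalue.}
The iteration leaves the plane of the vectors considered in Step 3 invariant, and
acts on it by
\[
(\xi_1,\xi_2)\mapsto\big(\sqrt n\,\psi_{k'}(0)\xi_2,\ \psi_k(0)\xi_1\big).
\]
It therefore has the eigenvalue $\Theta=(\sqrt n\,\psi_k(0)\psi_{k'}(0))^{1/2}$.
Both $\psi_k(0)$ and $\psi_{k'}(0)$ are at least
$(1-e^{-2\vartheta})e^{-b\vartheta}$, and $b\vartheta\le h(t+1)/16$. Hence
\[
\Theta\ge n_0^{1/8}(1-e^{-2\vartheta})e^{-h(t+1)/16}
=c\,\frac{e^{ht/16}}{(t+1)^{1/8}\Delta^{3R/8}},
\]
where $c>0$ depends only on $h$ and $\Delta$. Take $t=C'R$ with a sufficiently
large integer $C'=C'(h,\Delta)$. Then $n_0>1$ and $\Theta\ge2^R$ for all $R\ge2$.
Every extended neighborhood lies within distance $2t$ of its center, so $C=2C'$
has the required property.
\end{proof}

\subsection{Proof of Theorem \ref{prox.thm}}\label{prox.pf}

For $z,z'\in Z$ we have
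\begin{equation}\label{secant.eq}
\cT(z)-\cT(z')=H(z-z'),\qquad
H=\begin{pmatrix}J(x,x')+Q&\bar G^T\\-\bar G&0\end{pmatrix},
\end{equation}
where $Q$ and $\bar G$ are the averages of $\sum_{l\in U}y_l\nabla^2g_l(x)$ and of
$\nabla g(x)$ over the segment from $z'$ to $z$. Since $0\preceq Q\preceq PL_2I$,
we have $\|H\|\le\Gamma$ and $H+H^T\succeq0$, and $H$ has width at most $2m$. In
particular $\cT+\cN_Z$ is monotone.

Write $z=z^{(n)}$, and let $\hat z$ be the solution of \eqref{prox.eq} with $V$ in
place of $\DlR$. We first show that one round of local solves approximates this
global step.

\begin{lemma}\label{prox.lem}
If \eqref{step.eq} holds, then
$\|z^{(n+1)}-\hat z\|\le\frac t{4\mu}\|z-\hat z\|$.
\end{lemma}

\begin{proof}
Fix $\lambda$, put $\xi=w_\lambda^{(n)}-\hat z$, and let $H$ be the matrix
\eqref{secant.eq} for these two points. Projections onto convex sets are firmly
nonexpansive, so
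\[
\|\xi_j\|^2\le-t\langle\xi_j,(H\xi)_j\rangle,\qquad j\in\DlR .
\]
Let $\xi'$ be the part of $\xi$ located in $\DlR$, and $\xi''$ the part located in
$B(\DlR,2m)\setminus\DlR$. Take $S=D_\lambda$ and $\theta=1/(2t\Gamma)$ in
\eqref{weight.def}. Multiply the last inequality by $\phi_j^2$ and sum over $j$.
By Lemma \ref{weight.lem} and $H+H^T\succeq0$,
\begin{align*}
\|\Phi\xi'\|^2&\le-t\big\langle\Phi\xi',\Phi H\Phi^{-1}(\Phi\xi'+\Phi\xi'')\big\rangle\\
&\le t\theta\Gamma\|\Phi\xi'\|^2+t(1+\theta)\Gamma\|\Phi\xi'\|\,\|\Phi\xi''\| .
\end{align*}
Hence $\|\Phi\xi'\|\le(1+2t\Gamma)\|\Phi\xi''\|$. On $D_\lambda$ the weight is $1$
and $\xi=z^{(n+1)}-\hat z$. Outside $\DlR$ the weight is at most
$(2t\Gamma/(1+2t\Gamma))^{(R+1)/(2m)}$ and $\xi=z-\hat z$. Squaring, summing over
$\lambda$, and using \eqref{M.def} and \eqref{step.eq} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prox.thm}]
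Put $s=t/\mu\le1$, $d=\dist(z,Z^*)$, $\hat d=\dist(\hat z,Z^*)$ and
$\ell=\|z-\hat z\|$. We have $(z-\hat z)/t\in\cT(\hat z)+\cN_Z(\hat z)$. As in
\cite{Lu}, monotonicity and \eqref{EB.eq} give two inequalities. Monotonicity
gives $\langle z-\hat z,\hat z-z'\rangle\ge0$ for all $z'\in Z^*$, and hence
$\hat d^{\,2}+\ell^2\le d^2$. The error bound gives $\ell\ge s\hat d$. The
function $u\mapsto(1+su/4)/\sqrt{1+u^2}$ decreases for $u\ge s/4$. By Lemma
\ref{prox.lem}, it follows that
\[
\dist(z^{(n+1)},Z^*)\le\hat d+\frac s4\,\ell
\le\frac{1+s^2/4}{\sqrt{1+s^2}}\sqrt{\hat d^{\,2}+\ell^2}
\le\Big(1-\frac{s^2}{10}\Big)d .
\]
The last step holds because $u\mapsto(1+u/4)/\sqrt{1+u}$ is convex on $[0,1]$,
equals $1$ at $0$, and is less than $0.9$ at $1$. This proves the rate.

Now let $z=(u,v)\in Z$ and $\omega\in\cT(z)+\cN_Z(z)$ be arbitrary, and use the
notation of Section \ref{main.pf}. By \eqref{grad.eq}--\eqref{coco.eq},
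\begin{equation}\label{mono.eq}
\begin{split}
\langle\omega,z-z^*\rangle
&\ge\langle\pi,e\rangle+\sum_{k\in K}\nu_k\big((Ge)_k-g_k(u)\big)\\
&\ge c_1\|e\|^2+\sum_{l\in U}v_ls_l=:\cE^2 .
\end{split}
\end{equation}
Taking $\omega=0$ shows that every point of $Z^*$ has primal part $x^*$. Hence
$\|x^{(n)}-x^*\|\le\dist(z^{(n)},Z^*)$.

It remains to verify \eqref{EB.eq} in the two stated cases. Assume
\eqref{global.eq}, and split $\nu=\nu'+\nu''$ into its parts on $K_\eta$ and off
$K_\eta$. As in Lemma \ref{decay.lem}, $\nu'\in\cC$ and
$a\|\nu''\|\le a\sqrt{P/\eta}\,\cE\le\sqrt L\,\cE$. The primal part of $\omega$ is
$\pi+G^T\nu$, and $\|\pi\|\le L\|e\|$. Therefore
\[
c_2\|\nu'\|\le\|\omega\|+L\|e\|+a\|\nu''\| .
\]
It follows that $\|z-z^*\|\le C_0\cE+\|\omega\|/c_2$, where $C_0$ depends only on
$a,c_1,c_2$ and $L$. By \eqref{mono.eq},
$C_0\cE\le\frac12\|z-z^*\|+\frac12C_0^2\|\omega\|$. So \eqref{EB.eq} holds with
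$\mu=C_0^2+2/c_2$.

Finally, let $U=\emptyset$, and let all nonzero singular values of $A$ be at least
$c_2$. The Lagrange multipliers form a translate of $\ker A^T$. Choose for $y^*$
the one nearest to $v$. Then $\nu\perp\ker A^T$, so $\|A^T\nu\|\ge c_2\|\nu\|$,
and the same argument applies with $\nu'=\nu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLR} H. Blum, S. Lisky and R. Rannacher, A domain splitting algorithm for
parabolic problems, \emph{Computing} 49 (1992), 11--23.

\bibitem{Bonamy} M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu,
F. Pirot and A. Scott, Asymptotic dimension of minor-closed families and
Assouad--Nagata dimension of surfaces, arXiv:2012.02435.

\bibitem{Brown} R. Brown et al., On local computation for optimization in
multi-agent systems, arXiv:2002.12313.

\bibitem{CS} X.-C. Cai and M. Sarkis, A restricted additive Schwarz preconditioner
for general sparse linear systems, \emph{SIAM J. Sci. Comput.} 21 (1999),
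792--797.

\bibitem{CT} J.-M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions
for multiparticle Schr\"odinger operators, \emph{Comm. Math. Phys.} 34 (1973),
251--270.

\bibitem{ESS1} N. Emirov, G. Song and Q. Sun, A divide-and-conquer algorithm for
distributed optimization on networks, arXiv:2112.02197.

\bibitem{ESS2} N. Emirov, G. Song and Q. Sun, Exponential convergence of a
distributed divide-and-conquer algorithm for constrained convex optimization on
networks, arXiv:2510.01511.

\bibitem{GZ} K. Gong and L. Zhang, Decentralized proximal method of multipliers
for convex optimization with coupled constraints, arXiv:2310.15596.

\bibitem{HM} S.-P. Han and O. L. Mangasarian, Exact penalty functions in nonlinear
programming, \emph{Math. Programming} 17 (1979), 251--269.

\bibitem{Ky} J. Kyparisis, On uniqueness of Kuhn--Tucker multipliers in nonlinear
programming, \emph{Math. Programming} 32 (1985), 242--246.

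\bibitem{Lu} F. J. Luque, Asymptotic convergence analysis of the proximal point
algorithm, \emph{SIAM J. Control Optim.} 22 (1984), 277--293.

\bibitem{Ne} Yu. Nesterov, \emph{Introductory Lectures on Convex Optimization},
Kluwer, 2004.

\bibitem{Ni} R. Ni, H. Wang, S. Na, S. Shin and M. Anitescu, Parallel sequential
quadratic programming with overlapping graph decomposition and exact augmented
Lagrangian, arXiv:2402.17170.

\bibitem{RT} P. Rebeschini and S. Tatikonda, Locality in network optimization,
arXiv:1509.06246.

\bibitem{Ro} R. T. Rockafellar, Augmented Lagrangians and applications of the
proximal point algorithm in convex programming, \emph{Math. Oper. Res.} 1 (1976),
97--116.

\bibitem{SCKR} A. Salim, L. Condat, D. Kovalev and P. Richt\'arik, An optimal
algorithm for strongly convex minimization under affine constraints,
arXiv:2102.11079.

\bibitem{SAZ1} S. Shin, M. Anitescu and V. M. Zavala, Overlapping Schwarz
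decomposition for constrained quadratic programs, arXiv:2003.07502.

\bibitem{SAZ2} S. Shin, M. Anitescu and V. M. Zavala, Exponential decay of
sensitivity in graph-structured nonlinear programs, \emph{SIAM J. Optim.} 32
(2022), 1156--1183.

\bibitem{SZA} S. Shin, V. M. Zavala and M. Anitescu, Decentralized schemes with
overlap for solving graph-structured optimization problems, arXiv:1810.00491.

\end{thebibliography}

\end{document}
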